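# Variational Thompson Sampling on Multimodal Distributions: Exact Regret Exponents & an Optimal Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards come from a mixture of unobserved subpopulations, Thompson sampling is commonly run with a variational EM approximation of the posterior. We determine the regret of this algorithm. We first show that the regret exponent of any consistent arm-wise sampler is decided by how nearly its tail probabilities behave as p-values. For variational EM in compact, light-tailed mixture models, the regret is $T^{(1-\omega)_++o(1)}$, where $\omega$ is an explicit ratio of observed-data to complete-data divergences. In smooth models we also obtain the exact exponent of the Bayesian regret, and the exact amount of tempering at which it becomes polylogarithmic. Without tempering, the Bayesian exponent is at least the fraction of missing information. For Gaussian mixtures it can be arbitrarily close to one under any separation requirement, although exact Thompson sampling has Bayesian regret $T^{o(1)}$. Finally, we show that estimating each posterior tail from two evidence lower bounds restores asymptotically optimal logarithmic regret, together with worst-case regret $\widetilde O(\sqrt{NT})$ for $N$ arms with separated mixture rewards.

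## 1 INTRODUCTION

In a stochastic bandit, a learner repeatedly chooses one of $N$ arms and observes a reward from it (Lattimore and Szepesvári, 2020). When an arm serves several subpopulations, its reward law is a mixture, and its mean may be a poor measure of its value. Jain et al. (2026) therefore rank arms by functions of the parameters of a mixture of Gaussians (MoG). Their Bayesian algorithm, TS-EM, is Thompson sampling with a posterior computed by variational EM. Urteaga and Wiggins (2018) and Yu et al. (2020) use the same device in other latent-variable bandits.

Jain et al. state a Bayesian regret bound of order $\sqrt T$ for TS-EM. Their argument uses the identity that each arm is played with its posterior probability of being optimal. Exact inference satisfies this identity, and variational inference does not. We ask what the regret is when the variational update is taken into account, and which property of an inference method decides the answer.

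**Motivating application.** Suppose a film is valued by the response of its most receptive audience, and that none of its enthusiasts appear among the first viewers. The exact posterior retains the explanation that a group has been missed. Variational EM instead divides the viewers it has seen among all the components, and holds this assignment fixed when it reports uncertainty. Moving a component to a high value then appears to contradict every observation assigned to it. The film is not shown again for a very long time, so the error persists.

**Related Literature and Novelty.** Phan et al. (2019), Mazumdar et al. (2020) and Huang et al. (2022) construct perturbations of the posterior that are small in a divergence and cause linear or polynomial regret. These constructions do not determine the regret of a given inference method. Sufficient conditions for logarithmic regret appear in Agrawal and Goyal (2013), Kveton et al. (2019) and Baudry et al. (2023). Our upper bounds use the decomposition of the first two papers, to which we add a converse. Jaiswal et al. (2023) analyze tempered exact posteriors.

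Honda and Takemura (2014) show that some priors cause polynomial regret for Gaussian rewards. Closest to our lower bounds, Fan and Glynn (2021) express the regret tails of optimized algorithms through ratios of divergences, and derive polynomial regret under misspecification. We use their idea of changing the law of the best arm's early rewards. In our setting the model and prior are correct, and the loss comes entirely from inference.

Wang and Titterington (2005) showed that variational intervals for mixtures are too narrow. The missing information behind this effect goes back to the analysis of EM (Dempster et al., 1977). Those results are local, whereas our exponent depends on distant fits as well. To our knowledge, matching upper and lower regret exponents were not known for variational Thompson sampling with latent labels.

Our **main contributions** are the following.

- We characterize the regret exponent of an arbitrary consistent sampler. This gives necessary and sufficient conditions for subpolynomial and for logarithmic regret (Theorem 3.2).
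- We compute the exponent of TS-EM on individual instances (Theorem 3.3) and under the prior (Theorem 3.4), at every temperature. In particular, the $\sqrt T$ guarantee does not extend to the variational update (Corollary 4.2).
- We give a variational sampler that is asymptotically optimal and has worst-case regret $O(\sqrt{NT\log T})$ for separated mixtures (Theorem 3.5).

**Notation.** We write $Q\varphi=\int\varphi\,dQ$, and $\hat P_n$ for the empirical law of $n$ rewards. The squared Hellinger distance is $d_H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Norms are Euclidean, and $\mathcal B(\theta,t)$ is a closed ball in the parameter set. Positive constants $c,C$ may change between lines and never depend on $n$ or $T$. We take $T\ge3$.

## 2 VARIATIONAL SAMPLING FOR MIXTURE REWARDS

There are $N\ge2$ arms, with parameters $\theta_i$ in a compact set $\Theta\subset\mathbb R^d$. A pull of arm $i$ generates a reward $x$ in a closed subset of $\mathbb R$ and a hidden label $z\in[M]$. Their joint density $f_{\theta_i}(x,z)$, with respect to a fixed measure, is positive and continuous in $x$. We write $f_\theta(x)$ and $f_\theta(z|x)$ for the marginal and conditional densities, and $P_\theta$ for the reward law.

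Arms are ranked by a Lipschitz metric $m:\Theta\to\mathbb R$, whose range is an interval $[m_{\min},m_{\max}]$. Put $m_i=m(\theta_i)$ and $\Delta_i=\max_jm_j-m_i$. If arm $i$ is played $N_i$ times in $T$ rounds, the regret is
$$\mathsf R_T=\sum_i\Delta_i\,\mathbb EN_i .$$
The Bayesian regret $\mathsf{BR}_T$ is its average when the $\theta_i$ are independent draws from a prior $\pi$ with support $\Theta$.

**(C1)** (*Tails*) There is a continuous $H\ge1$ such that
$$|\log f_\theta(x,z)-\log f_{\theta'}(x,z)|\le H(x)\|\theta-\theta'\|,$$
and $\sup_\theta P_\theta e^{t_0H}<\infty$ for some $t_0>0$. We say that **(C1+)** holds if this is true for every $t_0$.

**(C2)** (*Identifiability*) There is a finite group $\mathcal G$ of affine bijections of $\Theta$ that preserve $m$. Each $g\in\mathcal G$ satisfies $f_{g\theta}(x,z)=f_\theta(x,\sigma_gz)$ for a permutation $\sigma_g$ of the labels. Moreover, $P_\theta=P_{\theta'}$ only if $\theta'\in\mathcal G\theta$.

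The Bayesian upper bound needs one more condition. Let $I_o(\theta)$ and $I_c(\theta)$ be the Fisher information matrices of $x$ and of $(x,z)$.

**(C3)** (*Smooth model*)

- The set $\Theta$ is the disjoint union of the sets $g\Theta_0$, $g\in\mathcal G$, where $\Theta_0$ is a convex body on which $m$ is concave.
- The prior is $\mathcal G$-invariant, with density bounded above and away from zero. Under it, $m(\theta)$ has a bounded density.
- The map $\theta\mapsto\log f_\theta(x,z)$ is $C^2$ with Hessian norm at most $H(x)^2$, and $\sup_\theta P_\theta e^{cH^2}<\infty$ for some $c>0$.
- The matrix $I_o$ is everywhere nonsingular, and the law of $(x,z)$ determines $\theta$.

Condition (C3) implies (C1+). Together with (C2) and compactness, nonsingularity of $I_o$ gives $\|\theta-\theta'\|\le Cd_H(P_\theta,P_{\theta'})$ on $\Theta_0$. Hence
$$|m(\theta)-m(\theta')|\le C\,d_H(P_\theta,P_{\theta'}).\tag{1}$$

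**Example 2.1.** *Separated MoG.* Let $f_\theta(x,z)=w_z\mathcal N(x;\mu_z,\nu_z)$, with
$$w_z\ge\bar w,\qquad\nu_z\in[\bar\nu,1],\qquad|\mu_z|\le B,\qquad|\mu_z-\mu_{z'}|\ge\delta_{\rm sep}\quad(z\ne z').$$
Here $M\ge2$, $0<\bar w<1/M$, $\bar\nu>0$ and $0<(M-1)\delta_{\rm sep}<2B$. Let $\pi$ be an exchangeable conjugate prior restricted to this set, and let $\Theta_0$ be the part with increasing means.

Distinct Gaussian densities are linearly independent over the polynomials. This gives identifiability and nonsingular information, so (C1), (C2) and (1) hold, with $H=C(1+x^2)$. If the variances are known to be one, we may take $H=C(1+|x|)$. Then (C3) holds for the *max-mean* $\max_z\mu_z$ and the *spread* $\max_z\mu_z-\min_z\mu_z$, both of which are linear on $\Theta_0$. For these metrics, (C3) also holds with unknown variances when the components are truncated to a bounded interval.

We now describe the inference step. Given rewards $x_1,\dots,x_n$, let $L_n(\theta)=\hat P_n\log f_\theta$. For label distributions $r=(r_1,\dots,r_n)$, define, as in Neal and Hinton (1998),
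$$\Lambda_r(\theta)=\frac1n\sum_{j,z}r_j(z)\log\frac{f_\theta(x_j,z)}{r_j(z)}=L_n(\theta)-\frac1n\sum_j\mathrm{KL}\big(r_j\,\|\,f_\theta(\cdot|x_j)\big).\tag{2}$$
Variational EM maximizes the evidence lower bound $\beta n\,\mathbb E_q\Lambda_r-\mathrm{KL}(q\|\pi)$ over $q$ and $r$. The usual algorithm has $\beta=1$, and $0<\beta<1$ tempers it. For fixed $r$, the best $q$ and its value are
$$q_n(d\theta)=e^{\beta n\Lambda_r(\theta)-F(r)}\pi(d\theta),\qquad F(r)=\log\int e^{\beta n\Lambda_r}d\pi .$$
We allow any measurable choice of $r$ with $F(r)\ge\max F-C$. Our lower bounds are therefore not caused by poor local optima.

**Algorithm 1** TS-EM with temperature parameter $\beta$

1. Give every arm the distribution $q_0=\pi$.
2. In each round, draw $\tilde\theta_i$ independently from the current distribution of each arm.
3. Play an arm maximizing $m(\tilde\theta_i)$, and recompute its $q_n$ from its rewards.

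**Definition 2.2.** (Evidence Ratio) A *fit* is a pair $(Q,\vartheta)$ in which $Q$ is a reward law with $QH<\infty$, and $Q\log(f_\vartheta/f_{\theta'})\ge0$ for all $\theta'$. For a fit and $u\le m_{\max}$, put
$$D_{Q,\vartheta}(\theta')=\int\sum_zf_\vartheta(z|x)\log\frac{f_\vartheta(x,z)}{f_{\theta'}(x,z)}\,Q(dx),\qquad J_{Q,\vartheta}(u)=\min_{m(\theta')\ge u}D_{Q,\vartheta}(\theta').$$
With $\inf\emptyset=\infty$, the evidence ratios are
$$\omega(\theta,u)=\inf_{\text{fits with }J_{Q,\vartheta}(u)>0}\frac{\mathrm{KL}(Q\|P_\theta)}{J_{Q,\vartheta}(u)},\qquad\omega^*=\inf_{\theta\in\Theta}\omega(\theta,m(\theta)).$$

The numerator measures how unlikely the arm is to produce data resembling $Q$. The denominator measures how firmly variational EM then rejects the level $u$. The chain rule gives
$$D_{Q,\vartheta}(\theta')=Q\log\frac{f_\vartheta}{f_{\theta'}}+\int\mathrm{KL}\big(f_\vartheta(\cdot|x)\,\|\,f_{\theta'}(\cdot|x)\big)Q(dx).\tag{3}$$
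The last term is evidence attributed to labels that were never observed.

## 3 REGRET EXPONENTS FOR MIXTURE METRICS

### 3.1 Pseudo-Regret

In this subsection $m_1>m_2\ge\dots\ge m_N$. We begin with a result that makes no assumption about how inference is performed.

**Definition 3.1.** (Sampler) A *sampler* maps the $n\ge0$ rewards of an arm to the law of a real index $Y_n$. In each round, its policy draws the indices of the arms independently and plays a largest one. Let $p_n(v)=\mathbb P(Y_n\ge v\mid x_1,\dots,x_n)$. The sampler is *consistent* if, for each $\theta$ and $\epsilon>0$, there are $c,C$ such that, for all $n$,
$$\mathbb P_\theta(|Y_n-m(\theta)|\ge\epsilon)\le Ce^{-cn},\qquad p_n(m(\theta)-\epsilon)>0\ \text{ almost surely}.$$
Its *calibration exponent* is
$$s_\theta(v)=\sup\Big\{s\in[0,1]:\ \sup_{n\ge0}\ \sup_{0<\alpha\le1}\alpha^{-s}\,\mathbb P_\theta(p_n(v)\le\alpha)<\infty\Big\}.$$

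If $p_n(v)$ is a valid p-value for a true hypothesis $m(\theta)\ge v$, then $s_\theta(v)=1$.

Given the rewards, let $G_0,G_1,\dots$ be independent, with $G_n$ counting the failures before a first success of probability $p_n(v)$. Define
$$W_{\theta,T}(v)=\mathbb E_\theta\min\Big\{T,\sum_{n\ge0}G_n\Big\}.$$
This is the truncated time that the arm loses to an opponent with constant index $v$.

**Theorem 3.2.** *For every consistent sampler and all $v'<m_2<v<m_1$,*
$$c\,W_{\theta_1,T}(v')-C\le\mathsf R_T\le C\big(W_{\theta_1,T}(v)+\log T\big),\tag{4}$$
*and*
$$\boxed{1-s_{\theta_1}(v')\le\limsup_{T\to\infty}\frac{\log(1+\mathsf R_T)}{\log T}\le1-s_{\theta_1}(v).}$$

The proof is in Appendix A.1. Since $s_{\theta_1}$ is monotone, the exponent equals $1-s_{\theta_1}(m_2)$ for all but countably many values of $m_2$.

Varying the second arm gives two equivalences. The regret is $T^{o(1)}$ on all instances with a unique best arm if and only if $s_\theta(v)=1$ whenever $m_{\min}<v<m(\theta)$. It is $O(\log T)$ on all of them if and only if $W_{\theta,T}(v)=O(\log T)$ for the same pairs.

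We now compute the exponent for variational EM. Call a level $u$ *regular* if $u=m_{\max}$, or if every point with $m=u$ is a limit of points with $m>u$. An irregular level is a local maximum value of $m$, so there are at most countably many. Under (C3) there are none.

**Theorem 3.3.** *Assume (C1+) and (C2), and let $m_2$ be regular. For every $\beta>0$, Algorithm 1 satisfies*
$$\boxed{\lim_{T\to\infty}\frac{\log(1+\mathsf R_T)}{\log T}=\Big(1-\frac{\omega(\theta_1,m_2)}\beta\Big)_+.}$$
*If $\beta<\omega(\theta_1,m_2)$, then $\mathsf R_T=O(\log T)$. Under (C1) and (C2) alone, the right side is a lower bound on the limit inferior, at every level $m_2$.*

The proof is in Appendix A.3. It needs no nonsingular information or local quadratic approximation.

### 3.2 Bayesian Regret

The prior produces arbitrarily small gaps, so the upper bound of Theorem 3.3 cannot simply be integrated. The next result rests on a calibration bound that is uniform in the parameter and the sample size.

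**Theorem 3.4.** *Assume (C1)–(C3). Then $\omega^*>0$, and for every $\beta>0$, Algorithm 1 satisfies*
$$\boxed{\lim_{T\to\infty}\frac{\log(1+\mathsf{BR}_T)}{\log T}=\Big(1-\frac{\omega^*}\beta\Big)_+.}$$
*If $\beta<\omega^*$, then $\mathsf{BR}_T=O(\log^3T)$. Under (C1) and (C2) alone, the right side is a lower bound on the limit inferior.*

The proof is in Appendix A.4. The exponent depends on neither the number of arms nor the prior density. Untempered TS-EM has Bayesian regret at most $T^{1/2+o(1)}$ exactly when $\omega^*\ge1/2$.

### 3.3 Restoring Optimal Regret

A posterior tail probability is a ratio of two integrals. Algorithm 1 uses the same label distributions for both. We instead optimize them separately. For $A\subset\Theta$, let
$$\mathcal F_n(A)=\max_r\log\int_Ae^{n\Lambda_r}d\pi,\qquad A_n(v)=\Big\{\theta:m(\theta)\ge v-\frac1{n+1}\Big\},$$
with $\mathcal F_0(A)=\log\pi(A)$. Thus $\mathcal F_n(A)$ is the best evidence lower bound when $q$ is supported on $A$.

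**Algorithm 2** Thompson sampling from two evidence lower bounds

1. In each round and for each arm, draw an independent standard exponential variable $E$.
2. From that arm's $n$ rewards, compute
$$Y_n=\sup\big\{v:\mathcal F_n(A_n(v))\ge\mathcal F_n(\Theta)-(d+2)\log(n+1)-E\big\}.$$
3. Play an arm with the largest index.

Approximating a numerator and a denominator separately goes back to Tierney and Kadane (1986), and Ormerod (2011) does so variationally. The resulting exploration is related to minimum empirical divergence (Honda and Takemura, 2011) and to the profile-likelihood sampler of Wang (2026).

**Theorem 3.5.** *Assume (C1), (C2), and $\pi(\mathcal B(\theta,t))\ge ct^d$ for all $\theta$ and $t\le1$. Let arm 1 be optimal, and put $K_i=\min_{m(\theta)\ge m_1}\mathrm{KL}(P_{\theta_i}\|P_\theta)$. Algorithm 2 satisfies*
$$\boxed{\limsup_{T\to\infty}\frac{\mathsf R_T}{\log T}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{K_i}.}$$
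*If (1) also holds, then $\mathsf R_T\le C\sqrt{NT\log T}$, with $C$ independent of $N$ and of the instance.*

The proof is in Appendix A.5. Every policy with subpolynomial regret on all instances obeys the reverse inequality for the limit inferior, with $K_i$ defined by an infimum over $m(\theta)>m_1$ (Burnetas and Katehakis, 1996; Cowan and Katehakis, 2015). The constant is therefore optimal whenever $m_1<m_{\max}$ is regular. Both conclusions apply to Example 2.1 with unknown variances.

## 4 CONSEQUENCES FOR MOG REWARDS

Exact inference is the special case of a single label with density $f_\theta(x)$. In that case (3) gives
$$J_{Q,\vartheta}(m(\theta))\le Q\log(f_\vartheta/f_\theta)\le\mathrm{KL}(Q\|P_\theta),$$
so $\omega^*\ge1$. Applying Theorem 3.4 on $\Theta_0$, with $2H$ in place of $H$, shows that exact Thompson sampling has Bayesian regret $T^{o(1)}$ under (C1)–(C3). The following two results, proved in Appendix A.6, quantify what the variational update loses.

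**Corollary 4.1.** *Assume (C1)–(C3). Let $m$ have gradient $\dot m\ne0$ at an interior point $\theta$. Then $\omega^*\le1-\lambda(\theta)$, where*
$$\lambda(\theta)=1-\frac{\dot m^\top I_c(\theta)^{-1}\dot m}{\dot m^\top I_o(\theta)^{-1}\dot m}.$$

**Insight 1: Any missing information about the metric causes polynomial regret.** The number $\lambda(\theta)$ is the classical fraction of missing information. If it is positive, untempered TS-EM has $\mathsf{BR}_T\ge T^{\lambda(\theta)-o(1)}$. Its maximum over directions $\dot m$ is the largest eigenvalue of $\mathrm{Id}-I_c^{-1}I_o$, which is the local convergence rate of EM (Dempster et al., 1977).

**Corollary 4.2.** *In Example 2.1, with known or unknown variances, the max-mean and spread metrics satisfy*
$$\omega^*\le\frac{\delta_{\rm sep}^2+3}{\big(2B-(M-1)\delta_{\rm sep}\big)^2}.$$
*For the ordinary mean, the same bound holds with $2B/M$ in place of $2B$, provided $2B/M>(M-1)\delta_{\rm sep}$.*

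**Insight 2: Separation does not protect the algorithm.** For every separation and every fixed temperature, the exponent tends to one as the range of the means grows. For instance, take two unit-variance modes in $[-12,12]$, at least four standard deviations apart, with the max-mean metric. Untempered TS-EM has $\mathsf{BR}_T\ge T^{0.95}$ for all large $T$. Exact Thompson sampling with the same prior has Bayesian regret $T^{o(1)}$.

**Conclusion and Limitations.** The regret exponent of approximate Thompson sampling is governed by tail calibration, and the evidence ratio computes it for variational EM. For untruncated Gaussians with unknown variances, we prove the lower bounds and the guarantees of Algorithm 2, but not the matching upper bounds for Algorithm 1. The variational results concern compact parameter sets and globally optimized evidence lower bounds. We make no claim about the cost of that optimization, or about the horizon at which the exponents become visible.

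**Future Work.** With unknown variances, a single very large reward can change the fit at the large-deviation scale. Accounting for this would remove (C1+). Another open direction is an analogue of Theorem 3.2 for arms that share parameters.

## A PROOFS

### A.1 Proof of Theorem 3.2

*Proof Outline:* We compare the rivals of the best arm with a constant opponent, from above and from below. We then convert waiting times into moments of $1/p_n$.

*Proof.* Generate each arm's rewards in advance, and write $p_{i,n}$ for its tail function after $n$ pulls. Given the rewards, indices may be read from independent lists generated in advance for each arm and pull count. For one designated arm, the choice of list may depend on the other arms' current indices. This does not change the law of the process.

**Step 1: Upper Comparison.** Fix any $v$. Call a round *low* if all indices are below $v$, and let $V(v)$ be the expected number of low rounds. For each pull count of arm 1, reserve a list for the rounds in which all its rivals are below $v$. The first entry of that list that reaches $v$ causes arm 1 to be played. Hence there are at most $\min\{T,\sum_{n<T}G_n\}$ low rounds, and
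$$V(v)\le W_{\theta_1,T}(v),\qquad V(v)\le\sum_{n<T}\mathbb E\min\Big\{T,\frac1{p_{1,n}(v)}-1\Big\}.\tag{5}$$

In every other round, the played arm has index at least $v$. For arm $i$ at count $n$, this happens at most once, and with conditional probability at most $Tp_{i,n}(v)$. With $U_i(v)=\sum_{n<T}\mathbb E\min\{1,Tp_{i,n}(v)\}$, we obtain
$$\mathbb EN_i\le U_i(v)+V(v),\qquad\mathsf R_T\le\sum_i\Delta_iU_i(v)+CV(v).\tag{6}$$
These inequalities hold for any sampler. If $v>m_2$, consistency gives $U_i(v)\le\sum_n\min\{1,CTe^{-cn}\}=O(\log T)$ for $i\ge2$. This proves the upper bound in (4).

**Step 2: Lower Comparison.** Now give arm 1 a single list for each count, and define $G_n$ from that list at level $v'$. For each count of arm 2, reserve one special draw. It is used the first time during that count that all other indices are below $v'$.

Let $\mathcal E$ be the event that every special draw reaches $v'$. Then
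$$\mathbb P(\mathcal E)=\mathbb E\prod_{n\ge0}p_{2,n}(v')>0,$$
because the factors are positive and $\sum_n(1-p_{2,n}(v'))<\infty$ almost surely. The event $\mathcal E$ is independent of $(G_n)$.

On $\mathcal E$, arm 2 is played whenever all other indices are below $v'$. Arm 1 is therefore played only when its index reaches $v'$, so it waits at least $G_n$ rounds at count $n$. Either it is played fewer than $T/2$ times, or it completes every count $n<T/2$. Thus
$$\mathsf R_T\ge\tfrac12\Delta_2\,\mathbb P(\mathcal E)\,\mathbb E\min\Big\{T,\sum_{n<T/2}G_n\Big\}.$$
Including the remaining $G_n$ increases the expectation by at most $T\sum_{n\ge T/2}Ce^{-cn}\le C$. This proves (4).

**Step 3: Exponents.** Since $(1-1/T)^T\ge1/4$, we have
$$W_{\theta_1,T}(v')\ge\frac T4\sup_n\mathbb P\big(p_{1,n}(v')\le1/T\big).\tag{7}$$
If $\mathsf R_T=O(T^{1-s})$ with $0<s\le1$, then (4) and (7) imply $s_{\theta_1}(v')\ge s$. This is the lower bound on the exponent.

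For the upper bound, write $p=p_{1,n}(v)$. Suppose that $\sup_n\mathbb Ep^{-s'}<\infty$, and let $0<s<s'$ with $s\le1$. Then
$$\min\{T,1/p-1\}\le T^{1-s}p^{-s}(1-p)^s .$$
By consistency, every positive moment of $1-p$ decays exponentially in $n$. Hölder's inequality and summation over $n$ give
$$W_{\theta_1,T}(v)=O(T^{1-s}).\tag{8}$$
The moment hypothesis holds for every $s'<s_{\theta_1}(v)$, which completes the proof. □

### A.2 Estimates for Variational EM

Assume (C1) and (C2), and write $\bar H=\hat P_nH$. The functions $L_n$ and $\Lambda_r$ are $\bar H$-Lipschitz. By compactness and full support, $b(t)=\inf_\theta\pi(\mathcal B(\theta,t))>0$ for each $t>0$.

**Lemma A.1.** *Let the rewards have law $P_\theta$.*

*(a) For each $\delta>0$, outside an event of probability $Ce^{-cn}$,*
$$\bar H\le2P_\theta H,\qquad\sup_{\theta'}\big|L_n(\theta)-L_n(\theta')-\mathrm{KL}(P_\theta\|P_{\theta'})\big|\le\delta .$$

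*(b) For each $C_1$ there is $C_2$ with the following property. If $y>0$ and $C_2y^{-1}\log T\le n\le T$, then, outside an event of probability $CT^{-2}$,*
$$\bar H+n\big(L_n(\theta')-L_n(\theta)\big)\le-C_1\log T\quad\text{whenever }d_H^2(P_\theta,P_{\theta'})\ge y .$$
*The constants in (b) do not depend on $\theta$ or $y$.*

*Proof.* For (a), apply Chernoff's bound to $H$ and to the log-likelihood ratios on a fixed, sufficiently fine net. The Lipschitz property extends the bound to $\Theta$.

For (b), Jensen's and Markov's inequalities give $\bar H\le(2/t_0)\log T$ outside probability $CT^{-2}$. Take a $1/n$-net of the indicated set, with at most $Cn^d$ points. At each of them, Markov's inequality for the square root of the likelihood ratio gives
$$\mathbb P\big(L_n(\theta')-L_n(\theta)>-y\big)\le e^{ny/2}(1-y)^n\le e^{-ny/2}.$$
Outside all these events, the left side in (b) is at most $2\bar H-ny$. A large $C_2$ gives the claim. □

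The choice $r_j=f_\theta(\cdot|x_j)$ makes $\Lambda_r(\theta)=L_n(\theta)$. The algorithm's own choice of $r$ therefore satisfies, for all $\theta$ and $t$,
$$e^{F(r)}\ge c\,b(t)\,e^{\beta n(L_n(\theta)-t\bar H)}.\tag{9}$$
Since $\Lambda_r\le L_n$, it follows that
$$q_n(A)\le\frac C{b(t)}\exp\Big(\beta n\big[\sup_AL_n-L_n(\theta)+t\bar H\big]\Big).\tag{10}$$
On $A=\{|m-m(\theta)|\ge\epsilon\}$, the divergence $\mathrm{KL}(P_\theta\|P_{\theta'})$ is bounded away from zero. Lemma A.1(a) and (10), with $t$ small, show that $\mathbb Eq_n(A)$ decays exponentially. Also, $q_n$ has full support. Hence Algorithm 1 uses a consistent sampler.

For $v\le m_{\max}$, define
$$\Phi_n(v)=\max_\Theta\Lambda_r-\max_{m\ge v}\Lambda_r,$$
and let $\theta_v$ attain the second maximum. Note that $0\le\Phi_n\le C\bar H$. The Lipschitz property gives, for all $v,v'\le m_{\max}$ and $t>0$,
$$p_n(v)\le b(t)^{-1}e^{-\beta n(\Phi_n(v)-t\bar H)},\tag{11}$$
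$$p_n(v)\ge\pi\big(\{m\ge v\}\cap\mathcal B(\theta_{v'},t)\big)\,e^{-\beta n(\Phi_n(v')+t\bar H)}.\tag{12}$$

For any fit, $D_{Q,\vartheta}$ is continuous. By compactness, $J_{Q,\vartheta}$ is nondecreasing and left-continuous. It is continuous at every regular level.

**Lemma A.2.** *Consider deterministic samples whose sizes tend to infinity. Suppose that their empirical laws converge weakly to $Q$ and integrate $H$ uniformly. Then there is a fit $(Q,\vartheta)$ such that, along a subsequence,*
$$\sup_{v\le m_{\max}}|\Phi_n(v)-J_{Q,\vartheta}(v)|\to0 .$$

*Proof.* The hypotheses imply $\hat P_n\varphi\to Q\varphi$ for continuous $\varphi$ with $|\varphi|\le CH$. In particular, the Lipschitz constants $\bar H$ are bounded.

By (9), $\max\Lambda_r\ge\max L_n-o(1)$. Pass to a subsequence on which maximizers of $\Lambda_r$ converge to some $\vartheta$. Then $\Lambda_r(\vartheta)\ge\max L_n-o(1)$, so (2) yields
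$$L_n(\vartheta)\ge\max L_n-o(1),\qquad\varepsilon_n:=\frac1n\sum_j\mathrm{KL}\big(r_j\|f_\vartheta(\cdot|x_j)\big)\to0 .$$
The first relation shows that $(Q,\vartheta)$ is a fit. By Pinsker's inequality, for every $h>0$,
$$\frac1n\sum_jH(x_j)\,\|r_j-f_\vartheta(\cdot|x_j)\|_1\le h\sqrt{2\varepsilon_n}+2\hat P_n(H-h)_+ .$$
Uniform integrability shows that the left side tends to zero.

We may therefore replace $r_j$ by $f_\vartheta(\cdot|x_j)$ in $\Lambda_r(\vartheta)-\Lambda_r(\theta')$, at a cost of $o(1)$. The result converges to $D_{Q,\vartheta}(\theta')$, uniformly in $\theta'$ because the functions are equi-Lipschitz. Since $\Lambda_r(\vartheta)=\max\Lambda_r-o(1)$, minimizing over $\{m\ge v\}$ finishes the proof. □

We use Sanov's theorem in the following form (Dembo and Zeitouni, 1998, Section 6.2). The sublevel sets of $\mathrm{KL}(\cdot\|P)$ are weakly compact. For weakly closed $\mathcal U$,
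$$\limsup_n n^{-1}\log\mathbb P(\hat P_n\in\mathcal U)\le-\inf_{Q\in\mathcal U}\mathrm{KL}(Q\|P).$$

**Lemma A.3.** *Assume (C1+). Let $u$ be regular and $0<a<\omega(\theta,u)$. If $n_k\to\infty$, $\theta^{(k)}\to\theta$, and $u_k\to u$ with $u_k\le m_{\max}$, then*
$$\mathbb E_{\theta^{(k)}}\exp\big(an_k\Phi_{n_k}(u_k)\big)\le e^{o(n_k)}.$$

*Proof.* The likelihood ratio of $\theta^{(k)}$ to $\theta$ is at most $\exp(n_k\|\theta^{(k)}-\theta\|\bar H)$. Every fixed positive moment of this bound is $e^{o(n_k)}$. By Hölder's inequality and a slight increase of $a$, we may assume $\theta^{(k)}=\theta$.

Write $n=n_k$ and $Z=e^{an\Phi_n(u_k)}$. By (C1+), $\mathbb EZ^2\le e^{\kappa n}$ for some $\kappa>0$. By Cauchy–Schwarz, an event of probability at most $e^{-\kappa n+o(n)}$ contributes at most $e^{o(n)}$ to $\mathbb EZ$.

For each integer $l\ge1$, choose $h_l$ with $P_\theta\exp(l^2(\kappa+2)(H-h_l)_+)\le2$. The laws in
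$$\mathcal K=\{Q:Q(H-h_l)_+\le1/l\text{ for all }l\}$$
integrate $H$ uniformly. Chernoff's bound gives
$$\mathbb P(\hat P_n\notin\mathcal K)\le\sum_l(2e^{-l(\kappa+2)})^n\le e^{-\kappa n}.$$

Fix $\delta>0$ and a law $Q$ with $\mathrm{KL}(Q\|P_\theta)\le\kappa$. Every fit $(Q,\vartheta)$ satisfies $aJ_{Q,\vartheta}(u)\le\mathrm{KL}(Q\|P_\theta)$. There is therefore a closed neighborhood $\mathcal U_Q$ of $Q$ such that, for large $k$,
$$a\Phi_n(u_k)\le\mathrm{KL}(Q\|P_\theta)+\delta\qquad\text{whenever }\hat P_n\in\mathcal U_Q\cap\mathcal K .$$
Otherwise, violating samples in shrinking neighborhoods would contradict Lemma A.2 and continuity of $J_{Q,\vartheta}$ at $u$.

By lower semicontinuity, shrink $\mathcal U_Q$ until the divergence on it is at least $\mathrm{KL}(Q\|P_\theta)-\delta$. Sanov's theorem then bounds the contribution of $\mathcal U_Q\cap\mathcal K$ by $e^{2\delta n+o(n)}$. The interiors of finitely many such neighborhoods cover $\{\mathrm{KL}(\cdot\|P_\theta)\le\kappa\}$. The complement of their union has probability at most $e^{-\kappa n+o(n)}$. Letting $\delta\downarrow0$ proves the lemma. □

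### A.3 Proof of Theorem 3.3

*Proof.* Write $\omega=\omega(\theta_1,m_2)$.

**Step 1: Choosing a Misleading Law.** For the lower bound we may assume $\omega<\beta$. Fix $a\in(\omega,\beta)$ and a fit with $\mathrm{KL}(Q\|P_{\theta_1})<aJ_{Q,\vartheta}(m_2)$.

Replace $Q$ by $(1-\eta)Q+\eta P_\vartheta$. By convexity, the divergence increases by at most $C\eta$. Since $D_{Q,\vartheta}$ is linear in $Q$ and $D_{P_\vartheta,\vartheta}\ge0$, the new $J$ is at least $1-\eta$ times the old one. The strict inequality therefore persists for small $\eta>0$. By (C2), the only fits of the new $Q$ are $(Q,g\vartheta)$, $g\in\mathcal G$, and they all have the same function $J$.

By left-continuity, choose $v'<m_2$ and positive numbers $k_0,j_0$ such that
$$\mathrm{KL}(Q\|P_{\theta_1})<k_0,\qquad j_0<J_{Q,\vartheta}(v'),\qquad k_0<aj_0 .$$

**Step 2: Change of Measure.** For independent samples from $Q$, the hypotheses of Lemma A.2 hold almost surely. Applying it to every subsequence gives $\Phi_n(v')\to J_{Q,\vartheta}(v')$. By (11) with small $t$, eventually $p_n(v')\le e^{-\beta nj_0}$. By the law of large numbers, eventually the log-likelihood ratio of $Q$ to $P_{\theta_1}$ is at most $nk_0$. Hence, for large $n$,
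$$\mathbb P_{\theta_1}\big(p_n(v')\le e^{-\beta nj_0}\big)\ge\tfrac12e^{-nk_0}.$$
Take $n=\lceil\log T/(\beta j_0)\rceil$. Equations (4) and (7) give $\mathsf R_T\ge cT^{1-a/\beta}-C$. Let $a\downarrow\omega$. These two steps use only (C1) and (C2).

**Step 3: Upper Bound.** We may assume $\omega>0$. Fix $0<s<s'$ and $a$ with $s'\beta<a<\omega$. Put $v_0=(m_1+m_2)/2$. Consistency gives
$$\mathbb P_{\theta_1}(p_n(v_0)<1/2)\le Ce^{-c_0n}$$
for some $c_0>0$.

For any $\delta>0$, Lemma A.3 provides $\epsilon>0$ with $m_2+2\epsilon<v_0$ such that $\mathbb Ee^{an\Phi_n(m_2+2\epsilon)}\le e^{\delta n}$ for all large $n$. Indeed, failure for every $\epsilon$ would yield a sequence contradicting that lemma.

Set $v=m_2+\epsilon$ and apply (12) with $v'=m_2+2\epsilon$. For small fixed $t$, the entire ball in (12) lies in $\{m\ge v\}$. Decreasing $t$ further and using Hölder's inequality gives $\mathbb Ep_n(v)^{-s'}\le Ce^{2\delta n}$ for all $n$. Since $p_n(v)\ge p_n(v_0)$, another application of Hölder's inequality gives
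$$\mathbb Ep_n(v)^{-s}\le2^s+Ce^{2\delta n}e^{-c_0(1-s/s')n}.$$
This is bounded when $\delta$ is small.

Thus, for every $s<\omega/\beta$, some $v\in(m_2,m_1)$ has $\sup_n\mathbb Ep_n(v)^{-s}<\infty$. Equations (8) and (4) give the upper exponent. If $\omega>\beta$, a moment of order greater than one is bounded. Then (8) gives $W_{\theta_1,T}(v)=O(1)$, so the regret is logarithmic. □

### A.4 Proof of Theorem 3.4

*Proof Outline:* The main task is to replace the factor $e^{o(n)}$ of Lemma A.3 by a constant. For a typical sample, we construct a law $Q$ with almost the same score. The definition of $\omega^*$ then controls the variational tail, even on the boundary of $\Theta$.

Under (C3), each set $\{m\ge v\}\cap g\Theta_0$ is convex. Contracting it towards one of its points shows that
$$\pi\big(\{m\ge v\}\cap\mathcal B(\theta',t)\big)\ge ct^d\,\pi(m\ge v)\qquad\text{if }m(\theta')\ge v,\ t\le1.\tag{13}$$
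In particular, $b(t)\ge ct^d$. The usual score and information identities hold by dominated convergence, because $f_{\theta'}\le e^{CH}f_\theta$.

**Lemma A.4.** *Assume (C1)–(C3), and let $0<s<\omega^*/\beta$. For $m(\theta)<m_{\max}$, put*
$$\tilde p_n=\frac{p_n(m(\theta))}{\pi(m\ge m(\theta))}.$$
*Then $\sup_{n,\theta}\mathbb E_\theta\tilde p_n^{-s}<\infty$.*

*Proof.* We have $\tilde p_0=1$. By symmetry, take $\theta\in\Theta_0$. Fix $s\beta<a'<a<\omega^*$.

**Step 1: Atypical Samples.** Equations (12) and (13), with $t=1/n$, give
$$\tilde p_n\ge cn^{-d}e^{-\beta n\Phi_n(m(\theta))-\beta\bar H}.$$
Lemma A.3 and compactness give $\sup_\theta\mathbb E_\theta e^{an\Phi_n(m(\theta))}=e^{o(n)}$. By Hölder's inequality, $\sup_\theta\mathbb E_\theta\tilde p_n^{-a'/\beta}$ is finite for each $n$ and is at most $e^{o(n)}$.

Let $\mathcal C$ consist of $H^2$ and all entries of the functions
$$\log\frac{f_{\theta'}}{f_{\theta''}},\qquad\nabla\log f_{\theta'},\qquad\nabla^2\log f_{\theta'},\qquad\sum_zf_{\theta'}(z|\cdot)\nabla^2\log f_{\theta''}(\cdot,z),$$
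for $\theta',\theta''\in\Theta$. Define $\operatorname{dev}(R)=\sup_{\varphi\in\mathcal C}|R\varphi-P_\theta\varphi|$.

These functions are continuous in their compact parameters and bounded by $CH^2$. All the $P_\theta$ are bounded by one finite measure that integrates $H^2$. Hence $\mathcal C$ has finite bracket covers of any prescribed $L^1(P_\theta)$ width, simultaneously for all $\theta$. Bernstein's inequality for the bracket endpoints gives, for each $\eta>0$,
$$\sup_\theta\mathbb P_\theta(\operatorname{dev}(\hat P_n)>\eta)\le Ce^{-cn}.$$
By Hölder's inequality, this event makes a bounded contribution to $\mathbb E_\theta\tilde p_n^{-s}$.

**Step 2: A Comparison Law.** In Steps 2–4, consider any sequence of parameters $\theta$ and deterministic samples with $n\to\infty$ and $\operatorname{dev}(\hat P_n)\to0$. Evaluate $I_o$ and $I_c$ at $\theta$, and put
$$S=\hat P_n\nabla\log f_\theta,\qquad\xi^2=S^\top I_o^{-1}S,\qquad h=\|S\|+n^{-1/2}.$$
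Then $h\to0$. Define $Q$ by
$$dQ/dP_\theta\propto\exp(S^\top I_o^{-1}\nabla\log f_\theta).$$
Expanding this exponential tilt gives
$$Q\nabla\log f_\theta=S+O(h^2),\qquad\mathrm{KL}(Q\|P_\theta)=\xi^2/2+O(h^3),\qquad\operatorname{dev}(Q)=O(h).$$

For $R\in\{\hat P_n,Q\}$, let $L_R(\theta')=R\log(f_{\theta'}/f_\theta)$. This function is uniformly strongly concave on the intersection of $\Theta_0$ with a ball of fixed radius around $\theta$. On the rest of $\Theta_0$ it is at most $-c$, by identifiability and compactness. At $\theta$ it vanishes and has gradient $O(h)$. Its maximizer $\vartheta_R$ in $\Theta_0$ therefore satisfies
$$\vartheta_R-\theta=O(h),\qquad L_R(\vartheta_R)-L_R(\theta')\ge c\|\theta'-\vartheta_R\|^2\quad(\theta'\in\Theta_0).\tag{14}$$
By symmetry, $(R,\vartheta_R)$ is a fit. Write $\hat\theta=\vartheta_{\hat P_n}$.

Within distance $O(h)$ of $\theta$, both Hessians are $-I_o+o(1)$. Thus $L_Q-L_{\hat P_n}=o(h^2)$ there, and (14) gives $\vartheta_Q-\hat\theta=o(h)$.

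The function $D_{R,\vartheta_R}$ vanishes at $\vartheta_R$. Its gradient there is
$$-\nabla L_R(\vartheta_R)=-S+I_o(\hat\theta-\theta)+o(h),$$
and its Hessian within distance $O(h)$ is $I_c+o(1)$. Consequently,
$$D_{Q,\vartheta_Q}(\theta')-D_{\hat P_n,\hat\theta}(\theta')=o(h^2)\qquad\text{if }\theta'-\theta=O(h).\tag{15}$$

Let $\theta^\dagger$ attain $J_{Q,\vartheta_Q}(m(\theta))$. Since $a<\omega^*$,
$$D_{Q,\vartheta_Q}(\theta^\dagger)\le\mathrm{KL}(Q\|P_\theta)/a=O(h^2).$$
Uniformly on $\Theta$, we have $D_{Q,\vartheta_Q}=D_{P_\theta,\theta}+o(1)$. The function $D_{P_\theta,\theta}$ is the divergence between the joint laws of $(x,z)$. By (C3) and compactness, it is bounded away from zero outside $\Theta_0$. Hence eventually $\theta^\dagger\in\Theta_0$. Equations (3) and (14) give $\theta^\dagger-\theta=O(h)$, and (15) gives
$$m(\theta^\dagger)\ge m(\theta),\qquad D_{\hat P_n,\hat\theta}(\theta^\dagger)\le\frac{\xi^2}{2a}+o(h^2).\tag{16}$$

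**Step 3: Locating the Variational Solution.** Put $\hat r_j=f_{\hat\theta}(\cdot|x_j)$ and $\tau^2=h/\sqrt n$, so that $n^{-1/2}\le\tau\le h$. We have
$$\Lambda_{\hat r}=L_n(\hat\theta)-D_{\hat P_n,\hat\theta},$$
and its gradient is $O(h)$ within distance $O(h)$ of $\hat\theta$. Integrating over $\mathcal B(\hat\theta,n^{-1/2})$ and using $F(r)\ge F(\hat r)-C$, we obtain
$$e^{F(r)}\ge cn^{-d/2}\exp\big(\beta nL_n(\hat\theta)-O(n\tau^2)\big).\tag{17}$$

Relabel $r$ so that $q_n(\Theta_0)\ge1/|\mathcal G|$. This changes neither $F(r)$ nor $p_n$. By (14),
$$e^{F(r)}\le Ce^{\beta nL_n(\hat\theta)}\int_{\Theta_0}\exp\Big(-\beta n\big[c\|\theta'-\hat\theta\|^2+(L_n-\Lambda_r)(\theta')\big]\Big)d\theta'.$$
Let $\theta^\circ$ minimize $\frac c2\|\theta'-\hat\theta\|^2+(L_n-\Lambda_r)(\theta')$ on $\Theta_0$, and let $\zeta\ge0$ be the minimum. Integrating the remaining half of the quadratic gives
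$$e^{F(r)}\le Cn^{-d/2}e^{\beta n(L_n(\hat\theta)-\zeta)}.\tag{18}$$
Comparison with (17) yields $\zeta=O(\tau^2)$.

Differentiating the conditional probabilities shows that
$$\|f_{\theta^\circ}(\cdot|x)-f_{\hat\theta}(\cdot|x)\|_1\le2H(x)\|\theta^\circ-\hat\theta\|.$$
Together with (2), Pinsker's inequality and $\hat P_nH^2=O(1)$, this gives $n^{-1}\sum_j\|r_j-\hat r_j\|_1^2=O(\tau^2)$. By Cauchy–Schwarz, $\Lambda_r-\Lambda_{\hat r}$ is $O(\tau)$-Lipschitz. Also,
$$\Lambda_r(\theta^\circ)\ge L_n(\theta^\circ)-O(\tau^2)\ge\Lambda_{\hat r}(\theta^\circ)-O(\tau^2).$$
Therefore $\Lambda_r\ge\Lambda_{\hat r}-O(\tau h)$ within distance $O(h)$ of $\hat\theta$.

**Step 4: Bounding the Tail.** By (16) and Step 3, throughout $\mathcal B(\theta^\dagger,n^{-1/2})$,
$$\Lambda_r\ge L_n(\hat\theta)-\frac{\xi^2}{2a}-o(h^2)-O(\tau h).$$
Integrate $e^{\beta n\Lambda_r}$ over the part of this ball where $m\ge m(\theta)$, and divide by $e^{F(r)}$. The factors $n^{-d/2}$ in (13) and (18) cancel. Since $n\tau h=(nh^2)^{3/4}\ge1$, we get
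$$-\log\tilde p_n\le\frac{\beta n\xi^2}{2a}+o(nh^2)+O\big((nh^2)^{3/4}\big)\le\frac{\beta n\xi^2}{2a'}+O(1).$$
The last inequality uses $nh^2\le C(1+n\xi^2)$ and $a'<a$.

**Step 5: Uniformity and Integration.** There exist $\eta,n_0,C$, independent of $\theta$, such that
$$-\log\tilde p_n\le\frac{\beta n\xi^2}{2a'}+C\qquad\text{if }n\ge n_0\text{ and }\operatorname{dev}(\hat P_n)\le\eta .$$
Otherwise, counterexamples with $\eta=1/k$ and $n_0=C=k$ would form a sequence contradicting Step 4.

Choose $\chi$ with $s\beta/a'<\chi<1$. Each unit projection of $I_o^{-1/2}\nabla\log f_\theta$ has mean zero, variance one and a uniformly bounded exponential moment. Chernoff's bound on a sufficiently fine finite net of the sphere gives $y_0>0$ such that
$$\mathbb P_\theta(\xi\ge y)\le Ce^{-\chi ny^2/2}\qquad(0\le y\le y_0).$$
Decrease $\eta$ so that $\operatorname{dev}(\hat P_n)\le\eta$ implies $\xi\le y_0$. Integrating this tail shows that $e^{s\beta n\xi^2/(2a')}$ has bounded expectation on that event. Step 1 covers its complement and the finitely many $n<n_0$. □

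*Proof of Theorem 3.4.*

**Step 1: Positivity of $\omega^*$.** Take $\theta$ and a fit with $k=\mathrm{KL}(Q\|P_\theta)<\infty$. Then $\mathrm{KL}(Q\|P_\vartheta)\le k$, so $d_H^2(P_\vartheta,P_\theta)\le Ck$. After relabeling $\theta$, we have $\|\vartheta-\theta\|^2\le C\min\{1,k\}$.

Hoeffding's lemma bounds the conditional divergence in (3), at $\theta'=\theta$, by $H^2\|\vartheta-\theta\|^2/2$. The entropy inequality and (C3) give $QH^2\le C(1+k)$. Hence
$$J_{Q,\vartheta}(m(\theta))\le D_{Q,\vartheta}(\theta)\le k+C(1+k)\min\{1,k\}\le Ck .$$

**Step 2: Upper Bound.** Fix $0<s<\min\{1,\omega^*/\beta\}$. Consider an instance whose best arm is arm 1, with $m_1<m_{\max}$, and an arm $i$ with gap $\Delta>0$. Put $v=m_1-\Delta/2$.

Apply (10) with $t=1/n$, together with (1) and Lemma A.1(b). For $n_\Delta=C\Delta^{-2}\log T$ with $C$ large, we obtain
$$\sup_\theta\mathbb E_\theta q_n\big(|m-m(\theta)|\ge\Delta/2\big)\le CT^{-2}\qquad(n_\Delta\le n\le T).$$
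Thus $U_i(v)\le n_\Delta+C$. Since $\min\{T,1/p-1\}\le2T(1-p)$, the terms with $n\ge n_\Delta$ contribute $O(1)$ to (5). By Lemma A.4, each earlier term is at most
$$T^{1-s}\,\mathbb Ep_{1,n}(m_1)^{-s}\le CT^{1-s}\pi(m\ge m_1)^{-s}.$$
Equation (6) now yields
$$\Delta\,\mathbb EN_i\le\min\Big\{T\Delta,\ \frac{CT^{1-s}\log T}{\Delta\,\pi(m\ge m_1)^s}\Big\}.$$

This bound depends only on $m_1$ and $m_i$. Integrate first over $m_i<m_1$, using its bounded density and splitting at $\Delta=1/T$. Then integrate over $m_1$, noting that $\pi(m\ge m_1)$ is uniform on $[0,1]$. Summing over the ordered pairs of arms gives
$$\mathsf{BR}_T\le\frac{CN^2}{1-s}\,T^{1-s}\log^2T .$$
This proves the upper exponent. If $\beta<\omega^*$, Lemma A.4 holds with exponent one, so $C$ is uniform over $s<1$. Choosing $s=1-1/\log T$ gives $O(\log^3T)$.

**Step 3: Lower Bound.** Assume only (C1) and (C2). There is nothing to prove unless $\omega^*<\beta$, so fix $a\in(\omega^*,\beta)$. By left-continuity, there are $\theta$, a fit $(Q,\vartheta)$ and $v<m(\theta)$ with $\mathrm{KL}(Q\|P_\theta)<aJ_{Q,\vartheta}(v)$. Necessarily $v>m(\vartheta)$. The strict inequality persists when $\theta$ is replaced by any nearby $\theta_1$.

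Consider the instances with such a $\theta_1$, in which all other metrics lie in $(v,m_1)$. Since the range of $m$ is an interval, these instances contain a nonempty open set, and so have positive prior probability. On them, $\omega(\theta_1,m_2)<a$. Theorem 3.3 gives $\mathsf R_T/T^{1-a/\beta}\to\infty$, and Fatou's lemma gives the same limit for $\mathsf{BR}_T$. Let $a\downarrow\omega^*$. □

### A.5 Proof of Theorem 3.5

*Proof.* For $A\subset A'$, equation (2) implies
$$0\le e^{\mathcal F_n(A')}-e^{\mathcal F_n(A)}\le\int_{A'\setminus A}e^{nL_n}d\pi .$$
Hence $e^{\mathcal F_n(A_n(v))}$ is nonincreasing and left-continuous in $v$. The tail function of Algorithm 2 is therefore
$$p_n(v)=\min\big\{1,(n+1)^{d+2}e^{\mathcal F_n(A_n(v))-\mathcal F_n(\Theta)}\big\}.$$

Choose $0<t_1\le\min\{1,t_0\}$ so that $t_1$ times the Lipschitz constant of $m$ is at most one. Then $\mathcal B(\theta,t_1/(n+1))\subset A_n(m(\theta))$. Taking $r_j=f_\theta(\cdot|x_j)$ gives
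$$e^{\mathcal F_n(\Theta)}\ge e^{\mathcal F_n(A_n(m(\theta)))}\ge c(n+1)^{-d}e^{nL_n(\theta)-t_1\bar H}.\tag{19}$$
For $n=0$, read $\bar H$ and $nL_n$ as zero.

**Step 1: The Best Arm.** By (19) and $e^{\mathcal F_n(\Theta)}\le\int e^{nL_n}d\pi$,
$$\frac1{p_{1,n}(m_1)}-1\le\frac C{(n+1)^2}\,e^{t_1\bar H}\int e^{n(L_n(\theta)-L_n(\theta_1))}\pi(d\theta).$$
After a change of measure, the expectation of the right side is
$$\frac C{(n+1)^2}\int\mathbb E_\theta e^{t_1\bar H}\,\pi(d\theta)\le\frac C{(n+1)^2},$$
by Jensen's inequality and (C1). Equation (5) gives $V(m_1)\le C$, uniformly over instances.

**Step 2: The Other Arms.** Applying (19) at $\theta_i$ gives
$$p_{i,n}(m_1)\le C(n+1)^{2d+2}\exp\Big(\bar H+n\big[\sup_{A_n(m_1)}L_n-L_n(\theta_i)\big]\Big).\tag{20}$$
Let $\Delta_i>0$. Compactness and (C2) imply
$$\min_{\theta\in A_n(m_1)}\mathrm{KL}(P_{\theta_i}\|P_\theta)\to K_i>0 .$$
Fix $0<\delta<K_i$. For large $n$, Lemma A.1(a) bounds (20) by $e^{-n(K_i-\delta)}$ outside probability $Ce^{-cn}$. Thus
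$$U_i(m_1)\le\frac{\log T}{K_i-\delta}+O(1).$$
Equation (6) proves the asymptotic claim.

**Step 3: Uniform Bound.** Under (1), every $\theta\in A_n(m_1)$ has $d_H^2(P_{\theta_i},P_\theta)\ge c\Delta_i^2$ once $n\ge2/\Delta_i$. Lemma A.1(b) and (20) give $\mathbb Ep_{i,n}(m_1)\le CT^{-2}$ for $C\Delta_i^{-2}\log T\le n\le T$. Hence $U_i(m_1)\le C\Delta_i^{-2}\log T$.

Arms with gap at most $\epsilon$ cost at most $T\epsilon$ in total. Counting the other arms and the low rounds as in (6) gives
$$\mathsf R_T\le T\epsilon+CN\epsilon^{-1}\log T+C .$$
Take $\epsilon=\sqrt{N\log T/T}$. □

### A.6 Proofs of Corollaries 4.1 and 4.2

In both proofs $Q=P_\vartheta$. Then $(Q,\vartheta)$ is a fit, and $D_{Q,\vartheta}(\theta')$ is the divergence between the joint laws of $(x,z)$ at $\vartheta$ and $\theta'$.

*Proof of Corollary 4.1.* Put $v_o=\dot m^\top I_o^{-1}\dot m$ and $v_c=\dot m^\top I_c^{-1}\dot m$. Let $\vartheta=\theta-tI_o^{-1}\dot m$ with $t\downarrow0$. Then
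$$\mathrm{KL}(Q\|P_\theta)=t^2v_o/2+o(t^2).$$

Let $\theta^\dagger$ attain $J_{Q,\vartheta}(m(\theta))$. This value is at most $D_{Q,\vartheta}(\theta)=O(t^2)$. Identifiability of the joint law and $I_c\succeq I_o\succ0$ give $\theta^\dagger-\theta=O(t)$. The constraint $m(\theta^\dagger)\ge m(\theta)$ then implies $\dot m^\top(\theta^\dagger-\vartheta)\ge tv_o-o(t)$. By Taylor expansion and Cauchy–Schwarz,
$$J_{Q,\vartheta}(m(\theta))=\tfrac12(\theta^\dagger-\vartheta)^\top I_c(\theta^\dagger-\vartheta)+o(t^2)\ge\frac{t^2v_o^2}{2v_c}-o(t^2).$$
Taking the ratio gives $\omega^*\le v_c/v_o$. □

*Proof of Corollary 4.2.* Give $\vartheta$ equal weights, unit variances and means $-B+(z-1)\delta_{\rm sep}$, $z\in[M]$. Denote its component densities by $\phi_z$. Obtain $\theta$ by moving the last mean to $B$. Then
$$f_\theta\ge\frac1M\sum_{z\le M-2}\phi_z+\frac1{2M}\phi_{M-1}+\frac1{2M}\phi_{M-1}.$$
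Pair these $M$ terms with the $M$ terms of $f_\vartheta$. The log-sum inequality gives
$$\mathrm{KL}(P_\vartheta\|P_\theta)\le\frac{4\log2+\delta_{\rm sep}^2}{2M}\le\frac{3+\delta_{\rm sep}^2}{2M}.$$

For the max-mean or the spread, $m(\theta')\ge m(\theta)$ forces some mean of $\theta'$ to equal $B$. Under $\vartheta$, that component has weight $1/M$ and mean at most $-B+(M-1)\delta_{\rm sep}$. Since all variances are at most one,
$$J_{Q,\vartheta}(m(\theta))\ge\frac{\big(2B-(M-1)\delta_{\rm sep}\big)^2}{2M}.$$
Dividing proves the first claim.

For the ordinary mean, $m(\theta)\ge-B+2B/M$. Every $\theta'$ with $m(\theta')\ge m(\theta)$ then has a component mean at least this large, and the same calculation applies. □
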